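# Profile-Based Bandit: Exponentially Long Traps for SampLinUCB and the Price of Repairing It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a profile-based bandit, the mean rewards of $K$ actions are linear in constant $d$-dimensional profiles, which the agent knows only through unbiased samples. Lamprier, Gisselbrecht and Gallinari (2018) proposed the optimistic algorithm *SampLinUCB* for this problem and stated regret bounds of order $\sqrt T$, up to logarithms. We show that its confidence ellipsoid is invalid and that these bounds cannot hold without an exponentially large additive term.

For large $K$, we construct two-dimensional instances on which the regret grows linearly with high probability. When only the played action delivers a sample, this lasts $\exp(cK/\log K)$ steps, and the exponent is optimal up to logarithms. When each action delivers a sample with probability $p$, it lasts $\exp(K^{1/p})$ steps, provided $K$ exceeds a fixed power of $1/p$. This includes $p=1$.

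We then determine what retuning can achieve, for deterministic nondecreasing confidence radii and explicit ranges of the parameters. Up to logarithms, the best worst-case regret in the first setting is $\sqrt{dKT}$, a factor $\sqrt d$ worse than ignoring the profiles. In the second setting it is $\sqrt{dT/p}$ when $d\le 1/p$.

**Keywords:** Stochastic Linear Bandits, Unknown Profiles, Errors in Variables, Regret Lower Bounds

## 1. Introduction

In a multi-armed bandit, an agent repeatedly selects one of $K$ actions and observes the reward of that action alone. When the mean rewards are linear in known feature vectors, each observation is informative about many actions. Optimistic algorithms use this by building a confidence ellipsoid around a least squares estimate.

Lamprier et al. (2018), hereafter LGG, considered constant features, called profiles, that must themselves be estimated from samples. Their motivation was the choice of accounts to follow on a social network. Their algorithm SampLinUCB regresses the rewards on the empirical profiles, keeps the usual ellipsoid, and adds a bonus for the error in each profile. Since the errors are unbiased and shrink as samples accumulate, one might expect them to cost little.

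However, the errors also enter the design matrix, where they count as information about directions that have never been explored. An action played $N$ times, with a profile estimated from $n$ samples, contributes about $N/n$ of this false information. This ratio need not tend to zero. The algorithm can also increase the false information through its own choices, because optimism favors the actions whose errors are largest.

This paper makes three contributions.

- For each of the three delivery scenarios of LGG and large $K$, we build a two-dimensional instance on which SampLinUCB has linear regret for an exponentially long time. Under random delivery, with $K$ at least a fixed power of $1/p$, the time is doubly exponential in $1/p$.
- When only the played action delivers a sample, we show that the stated bound becomes true with an additive term. At a fixed confidence level, the smallest such term is $\exp(K^{1+o(1)})$.
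- We repair the algorithm by changing its parameters. We prove a lower bound for every deterministic nondecreasing radius that covers the regularization bias, under the conditions of Proposition 7. The two bounds match up to logarithms, provided $d\le1/p$ in the case of random delivery.

Section 2 recalls the setting and discusses earlier work. Section 3 studies the confidence ellipsoid, constructs the instances and derives the regret bounds. The longer proofs are in the appendix.

## 2. Background: Linear Bandits with Inexact Features

Each action $i\in\{1,\dots,K\}$, with $K\ge2$, has an unknown profile $\mu_i\in\mathbb R^d$. Playing it yields $\mu_i^\top\beta$ plus a centered 1-sub-Gaussian noise, where $\|\beta\|\le1$. Its profile samples are i.i.d., with mean $\mu_i$ and norm at most 1. This is the normalization $L=S=R=1$ used in the experiments of LGG. If $i_t$ is selected at step $t$, the pseudo-regret is
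$$\hat R_T=\sum_{t=1}^T\Big(\max_i\mu_i^\top\beta-\mu_{i_t}^\top\beta\Big).$$

Samples arrive at the start of each step in one of three ways.

- **Case 1:** every action delivers a sample. We treat this as Case 2 with $p=1$.
- **Case 2:** each action delivers a sample with probability $p$.
- **Case 3:** only the action played at the previous step delivers a sample.

All samples, reward noises and delivery coins are independent.

At step $t$, let $n_{i,t}$ be the number of samples of action $i$, let $\hat x_{i,t}$ be their mean, and put $\epsilon_{i,t}=\mu_i-\hat x_{i,t}$. Let $N_{i,t}$ count the plays of $i$ before step $t$, and let $Y_{i,t}$ be their total reward. In Case 3, $n_{i,t}=N_{i,t}$. With weights $w_{i,t}=(1+1/n_{i,t})^{-1/2}\in[1/2,1]$, define
$$V_t=\lambda I+\sum_iw_{i,t}N_{i,t}\hat x_{i,t}\hat x_{i,t}^\top,\qquad \hat\beta_t=V_t^{-1}\sum_iw_{i,t}Y_{i,t}\hat x_{i,t}.$$

SampLinUCB plays each action once and then maximizes the score $u_{i,t}+g_t\rho_{i,t}$ (LGG, equation 15), where
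$$u_{i,t}=\hat x_{i,t}^\top\hat\beta_t+\alpha_t\|\hat x_{i,t}\|_{V_t^{-1}},\qquad g_t=\|\hat\beta_t\|+\frac{\alpha_t}{\sqrt\lambda},$$
$$\rho_{i,t}=2\min\Big(1,\sqrt{\ell_t/n_{i,t}}\Big),\qquad \ell_t=\kappa\log(2dt^2/\delta).$$
Here $\|x\|_V^2=x^\top Vx$. An action with no sample has weight 0 and score $-\infty$. Ties are broken arbitrarily.

**Definition 1** *A* tuning *consists of $\lambda\ge1$, $\kappa\ge0$, $\delta\in(0,1)$ and radii $\alpha_t\ge\sqrt\lambda$. All may depend on $K,d,p,T$, and the radii may depend on the observations. The tuning is* scheduled *if $(\alpha_t)$ is deterministic and nondecreasing. The* published tuning *has $\kappa=d/2$ and*
$$\alpha_t=\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda. \tag{1}$$

The condition $\alpha_t\ge\sqrt\lambda$ covers the regularization bias. It implies $g_t\ge1$.

For the published tuning, Proposition 3 of LGG states that $\|\hat\beta_t-\beta\|_{V_t}\le\alpha_t$ for all $t$, with probability $1-\delta$. Their Propositions 8 and 9 deduce regret bounds of order $d\sqrt T$, $d\sqrt{T/p}$ and $d\sqrt{KT}$ in the three cases. These bounds are up to logarithms and an unspecified additive constant, which in their proof accounts for the first step.

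The radius (1) comes from the OFUL algorithm for known features (Abbasi-Yadkori et al., 2011). Such algorithms are known to fail under errors that persist. Ghosh et al. (2017) show this for a fixed deviation from linearity. Lattimore et al. (2020) give a contextual example and correct it by enlarging the bonus. Guo et al. (2023) give an example in which every context carries fresh noise of non-vanishing variance. In our instances the model is exact, the actions are fixed, and the errors are those of empirical means.

The shrinkage of regression coefficients under noisy regressors is classical (Fuller, 1987). So is its persistence when the regressors are the means of many groups (Bekker, 1994), a form of the incidental parameter problem of Neyman and Scott (1948). Our task is to show that the bias survives adaptive exploration for an exponentially long time. In Case 1, the exploration itself makes it large.

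For known features, Hamidi and Bayati (2020) trap linear Thompson sampling for a time exponential in the dimension. We borrow their device of a null action that absorbs the plays and reveals nothing. Ben Yahmed et al. (2026) show that a small radius can lock LinUCB on a suboptimal vertex, and Xu (2026) separates one calibration of LinUCB from the minimax regret. Our traps work in dimension two against the full radius (1), and against radii as large as a constant times $\sqrt K$ or $\sqrt{\log(K)/p}$.

## 3. The Limits of SampLinUCB

Throughout, $c,c_1,c_2,C,K_0$ are positive absolute constants, and $c,C$ may change between statements. We assume $T>K$ and write
$$\Lambda=\frac{\log K}{p},\qquad \phi_t=\log\frac{8K\log_2^2(2t)}{\delta}.$$

### 3.1. Confidence Intervals

LGG obtain their ellipsoid by treating $\epsilon_{i,t}^\top\beta$ as additional reward noise in a martingale inequality. That inequality needs the noise to be centered given the regressor. Here the additional noise is a function of the regressor $\hat x_{i,t}$, and it is repeated at every play of $i$. No change of estimator can correct this.

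**Proposition 1** *In Case 3 there are two instances such that any estimator $\tilde\beta$ computed at step $K+1$ satisfies, on one of them and with probability at least $1/2$,*
$$\|\tilde\beta-\beta\|_{V_{K+1}}^2\ge\lambda+K/\sqrt2 .$$
*For $\tilde\beta=\hat\beta_{K+1}$ this holds surely on both.*

**Proof** Let all profiles and rewards be zero, let the samples be uniform on $\{e_1,-e_1\}$, and take $\beta=e_1$ or $\beta=-e_1$. Then $\|e_1\|_{V_{K+1}}^2=\lambda+K/\sqrt2$ and $\hat\beta_{K+1}=0$. The observations have the same law in both instances. By the triangle inequality, every vector is at distance at least $\|e_1\|_{V_{K+1}}$ from one of the two parameters. ■

For $K=100$, $\lambda=1$ and $\delta=0.05$, the error of $\hat\beta_{K+1}$ is about 8.47, while the radius (1) is about 4.20.

A valid radius has to account for $Q_t=\sum_iN_{i,t}\|\epsilon_{i,t}\|^2$, where the sum is over actions that have a sample. Define
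$$(Q,\psi)=\begin{cases}\big(64\phi_T/p,\ \sqrt{d\log(1+T)+2\log(2T/\delta)}\big)&\text{in Cases 1 and 2,}\\[2pt] \big(16K\phi_T,\ 2\sqrt{K\phi_T}\big)&\text{in Case 3.}\end{cases}$$

**Proposition 2** *For any tuning, with probability at least $1-2\delta$, every $t\in(K,T]$ satisfies*
$$Q_t\le Q,\qquad \|\hat\beta_t-\beta\|_{V_t}\le\sqrt\lambda+\sqrt Q+\psi .$$

**Proof** See Appendix A.1. ■

An invalid ellipsoid need not cause regret, because later observations might correct it. We next show that the correction can take exponentially long.

### 3.2. Two Traps

Both instances lie in the plane spanned by $e_1$ and $e_2$. This plane is invariant under $V_t$, so any $d\ge2$ is allowed. The rewards are noiseless, so the failure is due to the profile samples alone. Put
$$\beta=(-\tfrac25,\tfrac45),\qquad \beta^0=(-\tfrac25,0).$$

The optimal action $\star$ always delivers its exact profile $\mu_\star=\frac\theta2(1,1)$, where $0<\theta\le1$. Its reward is $\theta/5$, but the false parameter $\beta^0$ predicts $-\theta/5$.

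Every other action has a *type* $(a,b)$ with $a\ge0$. It delivers $ae_1\pm be_2$ with a uniform sign. Its reward is $-2a/5\le0$, which equals $\hat x_{i,t}^\top\beta^0$ whatever samples it has delivered. Thus $\beta^0$ fits all suboptimal actions exactly, and
$$\hat\beta_t-\beta^0=V_t^{-1}\Big(-\lambda\beta^0+\tfrac{2\theta}5\,w_{\star,t}N_{\star,t}\,\mu_\star\Big). \tag{2}$$
While sampling errors keep $V_t$ large in direction $e_2$, the algorithm is confident in $\beta^0$ and avoids $\star$.

**Instance I (Case 3).** Take $\theta=1$ and one *null action* of type $(0,0)$. Split the remaining actions as evenly as possible into a group $A$ of type $(\frac14,\frac12)$ and a group $B$ of type $(\frac34,\frac12)$.

**Proposition 3** *Consider Instance I in Case 3, with $K\ge K_0$. Suppose that*
$$\max\big(\alpha_t^2,\ \ell_t\alpha_t^2/\lambda\big)\le c_1K \tag{3}$$
*at every step $t\in(K,T]$ at which $\operatorname{tr}(V_t-\lambda I)\le K^2$. Then, with probability at least $1-e^{-c_1K}$, the optimal action is played at most $K$ times in the first $T$ steps.*

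**Proof** See Appendix A.2. ■

The trace clause lets the proposition cover radii computed from $\det V_t$. The difficulty is that the algorithm decides when to stop sampling each action, so it could stop whenever the error is near zero. The two groups prevent this. At every step, one of them has all its sample counts within a constant ratio, and that group supplies false information of order $K$.

In Case 1, typical errors supply only a constant amount of false information. The second instance makes the algorithm select atypical ones. We assume
$$K\ge K_0,\qquad \max\big(d,\ \kappa,\ 1/p,\ \log(1/\delta)\big)\le K^{1/20}. \tag{H}$$

**Instance II (Cases 1 and 2).** Besides $\star$, take $\lceil\Lambda\rceil$ *anchors* of type $(1,0)$. All other actions are *decoys* of type $(0,1)$.

**Proposition 4** *Consider Instance II in Case 1 or 2, with $\theta=K^{-1/2}$. Assume* (H), *$1\le M\le1/p$ and $T\le\exp(K^M)$. Suppose that*
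$$\alpha_t^2\le c_2\Lambda/M$$
*at every step $t\in(K,T]$ at which $\operatorname{tr}(V_t-\lambda I)\le30\Lambda^2$. Then, with probability at least $1-1/K$, only decoys are played at steps $K+1,\dots,T$.*

*If $\alpha_t^2\le c_2/p$ also holds at those steps, the same is true with $\theta=1$.*

**Proof** See Appendix A.3. ■

The decoy with the highest score has an extreme error, of order $\sqrt{\Lambda/t}$. Playing such decoys keeps $V_t$ of order at least $\Lambda/M$ in direction $e_2$. When the error of one decoy subsides, the algorithm moves to another whose error is large. The errors tend to zero, but the false information is continually renewed.

The proof also gives $u_{\star,t}<0<\mu_\star^\top\beta$ for $2K<t\le T$. So $\beta$ lies outside the ellipsoid throughout that period.

### 3.3. Regret

**Proposition 5 (Lower bounds for the published tuning)** *Let $d=2$ and use the published tuning.*

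- *In Case 3, suppose $K\ge K_0$, $\lambda\le cK$ and $\log(T/\delta)\log(K/\delta)\le cK$. On Instance I, with probability at least $1-e^{-cK}$,*
$$\hat R_T\ge (T-K)/5 .$$
- *In Cases 1 and 2, suppose $K\ge(e^\lambda/(p\delta))^C$ and $T\le\exp(K^{1/p})$. On Instance II with $\theta=K^{-1/2}$, with probability at least $1-1/K$,*
$$\hat R_T\ge\frac{T-1}{5\sqrt K}.$$
*If also $\lambda+\log(\Lambda/\delta)\le c/p$, then $\theta=1$ gives $\hat R_T\ge(T-1)/5$ with the same probability.*

**Proof** If $\operatorname{tr}(V_t-\lambda I)\le v$, then (1) gives
$$\alpha_t^2\le4\log(1+v)+4\log(1/\delta)+2\lambda .$$

For $v=K^2$, this yields $\alpha_t^2\le10\log(K/\delta)+2\lambda$ and $\alpha_t^2/\lambda\le12\log(K/\delta)$. Also $\ell_t\le4\log(T/\delta)$. Hence (3) holds for small $c$, and Proposition 3 applies.

For $v=30\Lambda^2$, the bound is at most an absolute constant times
$$\lambda+\log(\Lambda/\delta)\le C^{-1}\log K+\log\log K .$$
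Since $K\ge e^C$, a large $C$ ensures both (H) and $\alpha_t^2\le c_2\log K$. Apply Proposition 4 with $M=1/p$. The additional condition gives $\alpha_t^2\le c_2/p$.

In both instances every suboptimal play costs at least $\theta/5$. ■

For fixed $\lambda$ and $\delta$, the additive constant in the bounds of LGG must therefore be at least $\exp(cK/\log K)$ in Case 3, and at least $\exp(K^{1/p}/2)$ in Cases 1 and 2, for large $K$. Their multiple-plays bound includes single plays, so it is affected too.

This does not contradict a purely asymptotic reading of their bounds, with the instance fixed and $T\to\infty$. In Case 3 we can prove that reading, with a nearly matching additive term.

**Proposition 6 (Upper bound for the published tuning)** *In Case 3, use the published tuning with $\lambda\le K$. On every instance, with probability at least $1-\delta$, for all $T$,*
$$\hat R_T\le\exp\big(CK\log(K/\delta)\big)+Cd\log(dT/\delta)\sqrt{KT}.$$

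**Proof** See Appendix A.4. ■

For $d=2$ and fixed $\lambda$ and $\delta$, the smallest valid additive term is thus $\exp(K^{1+o(1)})$.

### 3.4. Extension to Other Tunings

Larger parameters avoid the traps, but they cause excessive exploration on other instances.

**Proposition 7 (Lower bound for scheduled tunings)** *Let $d\ge2$. For every scheduled tuning there is an instance on which the following holds with probability at least $0.99$.*

- *In Case 3, if $K\ge\max(d,K_0)$ and $T\ge\max(2dK,8\ell_T)$, then*
$$\hat R_T\ge c\sqrt{dKT}.$$
- *In Cases 1 and 2, if* (H) *holds and $K^2\le T\le e^K$, then*
$$\hat R_T\ge c\sqrt{dT\log(K)/p}.$$

**Proof** See Appendix A.5. ■

The condition $T\ge8\ell_T$ only excludes tunings whose $\rho_{i,T}$ is still of constant order after $T$ samples.

For the upper bound we enlarge the radius, as Lattimore et al. (2020) do for misspecified models. Their bounds already suggest the rate $\sqrt{dT/p}$. We also enlarge $\lambda$, so that the design matrix stays comparable to the true one although past regressors keep changing.

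**Proposition 8 (A repaired tuning)** *Take $\lambda=Q$, $\kappa=8$ and $\alpha_t=\alpha=2\sqrt Q+\psi$. In each of the three cases and on every instance, with probability at least $1-2\delta$,*
$$\hat R_T\le2K+C\alpha\sqrt{dT\log T}.$$

**Proof** See Appendix A.6. ■

The table summarizes the results under the conditions above, for fixed $\delta$.

| | Cases 1 and 2 | Case 3 |
|---|---|---|
| Bound stated by LGG | $\tilde O(d\sqrt{T/p})$ | $\tilde O(d\sqrt{KT})$ |
| Published tuning has linear regret until at least | $\exp(K^{1/p})$ | $\exp(cK/\log K)$ |
| Every scheduled tuning | $\Omega(\sqrt{dT\log(K)/p})$ | $\Omega(\sqrt{dKT})$ |
| Repaired tuning | $\tilde O(\sqrt{dT/p}+d\sqrt T)$ | $\tilde O(\sqrt{dKT})$ |

In Case 3, and in Case 2 with $d\le1/p$, scheduled tuning improves the stated rates by a factor $\sqrt d$ and no more, up to logarithms. In Case 3 this still leaves a factor $\sqrt d$ over MOSS (Audibert and Bubeck, 2009), which ignores the profiles and has expected regret $O(\sqrt{KT})$.

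The proofs of Propositions 3, 4, 5 and 7 use only that the weights lie in $[1/2,1]$. They therefore also cover the inverse-variance weights $n_{i,t}/(n_{i,t}+1)$. In Cases 1 and 3 they cover the weights $n_{i,t}/(n_{i,t}+N_{i,t})$, which account for the repetition of each error.

## 4. Conclusion

Unbiased, shrinking errors in the profiles can keep SampLinUCB away from the best action for an exponentially long time. For scheduled tunings, in the ranges studied here, avoiding this requires exploration coefficients of order $\sqrt K$ or $\sqrt{\log(K)/p}$. Propositions 7 and 8 give the resulting cost.

Our lower bounds concern the SampLinUCB score and are not minimax bounds over all policies. Their constants are very large, so they describe growth in $K$ and $1/p$ and do not contradict the experiments of LGG. We leave open the exact duration of the trap in Cases 1 and 2, the best tuning when $d>1/p$, and the power of general data-dependent radii.

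## Appendix A. Proofs

### A.1. Proof of Proposition 2

We use two published results.

**Lemma 1 (Pinelis, 1994, Theorem 3.5)** *Let $(Z_k)$ be a martingale in $\mathbb R^d$ with $Z_0=0$ and increments of norm at most $b$. Then*
$$\mathbb P\Big(\max_{k\le n}\|Z_k\|\ge x\Big)\le2e^{-x^2/(2nb^2)}.$$

By Doob's inequality, the same bound holds with $b=1$ for sums of independent 1-sub-Gaussian variables.

**Lemma 2 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11)** *Let $\|X_s\|\le1\le\lambda$ and $U_t=\lambda I+\sum_{s<t}X_sX_s^\top$. Then*
$$\tfrac12\sum_{t\le T}\|X_t\|_{U_t^{-1}}^2\le\log\det(U_{T+1}/\lambda)\le d\log(1+T).$$
*If $X_s$ is predictable and $\eta_s$ is conditionally 1-sub-Gaussian, then with probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s<t}X_s\eta_s\Big\|_{U_t^{-1}}^2\le\log\det(U_t/\lambda)+2\log(1/\delta').$$

Let $H_{i,t}=Y_{i,t}-N_{i,t}\mu_i^\top\beta$. For each action and each $j\ge1$, apply the maximal inequality to its first $2^j$ centered samples, with $b=2$, and to its first $2^j$ reward noises. Allow failure probability $\delta/(4Kj^2)$ each time. Using the index $j$ for counts in $[2^{j-1},2^j)$, we obtain an event of probability at least $1-\delta$ on which, for all $i$ and $t$,
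$$\|\epsilon_{i,t}\|\le4\sqrt{\phi_t/n_{i,t}},\qquad |H_{i,t}|\le2\sqrt{N_{i,t}\phi_t}. \tag{4}$$

Dropping the index $t$, we have
$$V(\hat\beta-\beta)=-\lambda\beta+\sum_iw_iN_i(\epsilon_i^\top\beta)\hat x_i+\sum_iw_iH_i\hat x_i .$$
For any reals $y_i$ and any vector $v$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_iw_iN_iy_i\,\hat x_i^\top v\Big|\le\Big(\sum_iN_iy_i^2\Big)^{1/2}\|v\|_V .$$
Therefore, with $\zeta_t=\|\sum_iw_{i,t}H_{i,t}\hat x_{i,t}\|_{V_t^{-1}}$,
$$\|\hat\beta_t-\beta\|_{V_t}\le\sqrt\lambda+\sqrt{Q_t}+\zeta_t,\qquad \zeta_t^2\le\sum_iH_{i,t}^2/N_{i,t}.$$

**Case 3.** By (4), $Q_t\le16K\phi_t$ and $\zeta_t\le2\sqrt{K\phi_t}$. This proves the claim. It also gives, for all $t>K$,
$$\|\hat\beta_t-\beta\|_{V_t}\le\sqrt\lambda+6\sqrt{K\phi_t}. \tag{5}$$

**Cases 1 and 2.** Let $\tau\le T$ be a power of two with $p\tau\ge8\phi_T$. Chernoff's bound gives $\mathbb P(n_{i,\tau}<p\tau/2)\le e^{-\phi_T}$. By a union bound, with probability at least $1-\delta/8$,
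$$n_{i,t}\ge pt/4\quad\text{for all $i$ and all }t\in[16\phi_T/p,\,T]. \tag{6}$$
For these $t$, (4) gives $Q_t\le64\phi_T/p$. For smaller $t$, we have $Q_t\le4t\le64\phi_T/p$.

Now condition on all samples and deliveries, and fix $t$. The vectors $\sqrt{w_{i,t}}\,\hat x_{i,t}$ become deterministic. Apply Lemma 2 with $X_s=\sqrt{w_{i_s,t}}\,\hat x_{i_s,t}$, with the reward noise of step $s$ multiplied by $\sqrt{w_{i_s,t}}$, and with $\delta'=\delta/(2T)$. This gives $\zeta_t\le\psi$. A union bound over $t$ completes the proof. ■

### A.2. Proof of Proposition 3

Call a group *balanced* at step $t$ if its counts $n_{i,t}$ all lie in $[1,K]$ and the largest is at most seven times the smallest.

**Lemma 3** *There is an absolute $c_0\in(0,1)$ such that, for $K\ge K_0$, the following holds with probability at least $1-e^{-c_0K}$. Whenever $A$ or $B$ is balanced, $v^\top V_tv\ge c_0K$ for every unit vector $v$ in the plane.*

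**Proof** Let $W(n)$ be a simple random walk, and set
$$q=\inf_{m\ge1}\mathbb P\big(W(n)\ge\sqrt n\text{ for all }n\in[m,14m]\big).$$
Each of these probabilities is positive. By Kolmogorov's inequality, the walk moves by less than $8\sqrt m$ during $13m$ steps with probability at least $3/4$. So each is also at least $\frac34\mathbb P(W(m)\ge12\sqrt m)$, which has a positive limit. Hence $q>0$.

Let $W_i(n)$ be the sum of the first $n$ signs of action $i$. Each group has at least $K/3$ members. Fix a group, a sign $\xi$, and a power of two $m\in[1,K]$. By Chernoff's bound, except with probability $e^{-qK/24}$, at least $qK/6$ members satisfy $\xi W_i(n)\ge\sqrt n$ throughout $[m,14m]$. Take a union bound over the at most $4(1+\log_2K)$ choices.

The counts of a balanced group lie in one such interval. Given $v$, choose $\xi$ with $\xi v_1v_2\ge0$. Each of the corresponding members, with $n=n_{i,t}=N_{i,t}$, satisfies
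$$N_{i,t}(\hat x_{i,t}^\top v)^2=n\Big(av_1+\frac{W_i(n)}{2n}v_2\Big)^2\ge a^2v_1^2+\frac{v_2^2}4\ge\frac1{16}.$$
The weights are at least $1/2$, so $c_0=q/192$ works. ■

Set $c_1=10^{-6}c_0$ and work on the event of Lemma 3. We prove by induction that, for $K<t\le T+1$:

1. every non-null action has $N_{i,t}\le c_0K/100$;
2. one of the two groups is balanced at step $t$.

Both hold at $t=K+1$, when all counts equal 1. The first property at $T+1$ implies the proposition.

Suppose both hold at all steps $s\in(K,t)$.

**Scores at earlier steps.** At such a step the trace is at most $K^2$, so (3) holds and $\lambda\le c_1K$. By (2) and Lemma 3,
$$\|\hat\beta_s-\beta^0\|\le\frac25\cdot\frac{\lambda+N_{\star,s}}{c_0K}\le0.005,\qquad \alpha_s\|\hat x_{i,s}\|_{V_s^{-1}}\le0.001 .$$
So $u_{i,s}$ is within $0.01$ of $-0.1$ on $A$, of $-0.2$ for $\star$, and of $-0.3$ on $B$. It equals 0 for the null action. Moreover $1\le g_s\le2\alpha_s/\sqrt\lambda$, which gives
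$$\ell_s\le g_s^2\ell_s\le4c_1K .$$

**Property 1.** The null action has a nonnegative score. A non-null action $i$ selected at step $s$ must therefore satisfy
$$g_s\rho_{i,s}\ge0.09. \tag{7}$$
This forces $n_{i,s}\le500g_s^2\ell_s\le2000c_1K$. Hence $N_{i,t}\le1+2000c_1K\le c_0K/100$.

**Property 2.** If no member of $B$ was selected during $(K,t)$, all counts in $B$ equal 1 and $B$ is balanced. Assume otherwise. Then $\kappa>0$ by (7). We first show that
$$n_{j,t}\ge\ell_t/4\quad\text{for all }j\in A. \tag{8}$$

If $j\in A$ has $n_{j,s}\le\ell_s$, its score at step $s$ is at least $2g_s-0.11$. It then beats every member of $B$, whose score is at most $2g_s-0.29$. It also beats the null action if the latter has at least $4\ell_s$ samples, since the null score is then at most $g_s$.

- If $t\le K^4$, let $s\in(K,t)$ be a step at which a member of $B$ was selected.
- If $t>K^4$, let $s$ be the last step before $t$ at which the null action was selected. By Property 1 there have been at most $K^2$ non-null plays. So $s\ge t/2$, and the null action had at least $s-1-K^2\ge K\ge4\ell_s$ samples.

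In both situations every $j\in A$ has $n_{j,s}>\ell_s$. Also $t\le s^4$, so $\ell_s\ge\ell_t/4$. This proves (8).

Now take $i,j\in A$ with $n_{i,t}>1$, and let $s$ be the last step before $t$ at which $i$ was selected. Comparing the two scores and using (7),
$$g_s\rho_{j,s}\le g_s\rho_{i,s}+0.02\le\tfrac{11}9\,g_s\rho_{i,s}.$$
Since $\rho_{i,s}^2=4\ell_s/\max(n_{i,s},\ell_s)$, this and (8) give
$$n_{i,s}\le\tfrac32\max(n_{j,s},\ell_s)\le6n_{j,t}.$$
Thus $n_{i,t}=n_{i,s}+1\le7n_{j,t}$, and $A$ is balanced. ■

### A.3. Proof of Proposition 4

All inequalities that need $K$ large hold under (H) with an absolute $K_0$. In particular, there are at least $K/2$ decoys. For a decoy $i$, let $W_{i,t}$ be the sum of the signs delivered up to step $t$. Then $\hat x_{i,t}=y_{i,t}e_2$ with $y_{i,t}=W_{i,t}/n_{i,t}$. Put
$$\sigma_t=\sqrt{pt\log K},\qquad z_t=\frac{\sigma_t}{pt}=\sqrt{\frac\Lambda t},\qquad h=\frac1{2\cdot10^6M},\qquad c_2=10^{-10}.$$

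**Lemma 4** *With probability at least $1-1/K$, the following hold for all $K\le s\le t\le T$.*

- *(a) Every action satisfies $|n_{i,t}-pt|\le t^{3/5}\le pt/100$.*
- *(b) Every decoy satisfies $|W_{i,t}|\le5.01\sqrt M\sigma_t$.*
- *(c) If $s\ge(1-h)t$, every decoy satisfies $|W_{i,t}-W_{i,s}|\le\sigma_s/50$.*
- *(d) Some decoy has $W_{i,t}\ge0.48\sigma_t$, and some decoy has $W_{i,t}\le-0.48\sigma_t$.*
- *(e) If $t\le2K$, at least $K/8$ decoys have $|W_{i,t}|\ge\sqrt{pt}$.*

**Proof** By Hoeffding's inequality, (a) fails with probability at most $2K\sum_{t\ge K}e^{-2t^{1/5}}$.

An increment of $W_{i,t}$ has moment generating function $1+p(\cosh v-1)\le e^{pv^2}$ for $|v|\le1$. By Doob's inequality, the walk moves by $x$ or more within $n$ steps with probability at most $2e^{-x^2/(4pn)}$, provided $x\le2pn$.

Define a grid by $\tau_0=K$ and $\tau_{k+1}=\tau_k+\lceil h\tau_k\rceil\le(1+2h)\tau_k$. It has at most $1+2K^M/h\le K^{M+1}$ points up to $T$. At each such point $\tau$, we require of every decoy that
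$$|W_{i,\tau}|\le5\sqrt M\sigma_\tau,\qquad \max_{\tau\le t\le(1+5h)\tau}|W_{i,t}-W_{i,\tau}|\le\sigma_\tau/100 .$$
The condition $x\le2pn$ holds in both applications, because $p\tau\ge K^{19/20}$ and $M\le K^{1/20}$. The failure probabilities are at most $2K^{-6M}$ and $2K^{-10M}$. Their total over decoys and grid points is at most $4K^{-3}$.

By the Berry–Esseen theorem, the distribution function of $W_{i,t}/\sqrt{pt}$ is within $(pt)^{-1/2}\le K^{-19/40}$ of the standard normal one. Hence $\mathbb P(W_{i,\tau}\ge\sigma_\tau/2)\ge K^{-1/4}$. So, except with probability $2K^{M+1}e^{-K^{3/4}/2}$, every grid point has one decoy at or above $\sigma_\tau/2$ and one at or below $-\sigma_\tau/2$.

Properties (b) and (d) follow by comparison with the last grid point not exceeding $t$. For (c), use the last grid point $\tau\le s$, and note that $t\le(1+2h)\tau/(1-h)\le(1+5h)\tau$.

Finally, the same normal approximation gives $\mathbb P(|W_{i,t}|\ge\sqrt{pt})\ge0.3$. By Hoeffding's inequality, (e) fails with probability at most $(K+1)e^{-K/400}$. All the failure probabilities sum to less than $1/K$. ■

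On this event we prove by induction that, at each step $t\in(K,T]$,
$$i_t\text{ is a decoy and }|y_{i_t,t}|\ge0.3z_t. \tag{9}$$
Assume (9) at all steps in $(K,t)$.

**The design matrix.** The anchors and $\star$ have each been played once, so
$$V_t=\lambda I+w_{\star,t}\mu_\star\mu_\star^\top+E_te_1e_1^\top+D_te_2e_2^\top,$$
where $\Lambda/2\le E_t\le\Lambda+1$ and $D_t=\sum_{\text{decoys}}w_{i,t}N_{i,t}y_{i,t}^2$.

By (a) and (b), $D_t\le27M\Lambda\le27\Lambda^2$. The trace condition therefore holds, and $\lambda\le\alpha_t^2\le c_2\Lambda/M$. In particular, $e_2^\top V_te_2\le31\Lambda^2\le t^{1/8}$. With $\gamma_t=\alpha_t\|e_2\|_{V_t^{-1}}$, we obtain
$$\alpha_t\|e_1\|_{V_t^{-1}}\le0.05,\qquad \alpha_tt^{-1/16}\le\gamma_t\le\alpha_t/\sqrt{D_t}. \tag{10}$$

By (2), $\|\hat\beta_t-\beta^0\|_{V_t}\le\frac25\sqrt\lambda+\frac25\le\sqrt\lambda$. It follows that $g_t\le3\alpha_t$ and that, for every action,
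$$u_{i,t}\le\hat x_{i,t}^\top\beta^0+2\alpha_t\|\hat x_{i,t}\|_{V_t^{-1}}. \tag{11}$$

**The profile bonuses are almost equal.** By (H), $\ell_t\le2t^{1/10}$ and $1/p\le t^{1/20}$. For any two actions, (a) gives
$$|\rho_{i,t}-\rho_{j,t}|\le\frac{2\sqrt{\ell_t}\,t^{3/5}}{(0.99pt)^{3/2}}\le t^{-3/4}.$$
By (10), their bonuses differ by at most $3\gamma_tt^{-11/16}$. This is at most $0.1\gamma_tz_t$, since $z_t\ge t^{-1/2}$.

**The selected action.** Let $b_t=e_2^\top\hat\beta_t$. A decoy has
$$u_{i,t}=b_ty_{i,t}+\gamma_t|y_{i,t}|\le(|b_t|+\gamma_t)|y_{i,t}|, \tag{12}$$
with equality when $b_ty_{i,t}\ge0$. By (a) and (d), some decoy attains equality with $|y_{i,t}|\ge0.4z_t$. The selected action therefore satisfies
$$u_{i_t,t}\ge0.3(|b_t|+\gamma_t)z_t>0. \tag{13}$$

If it is a decoy, (12) and (13) give (9). It cannot be an anchor, because (10) and (11) give $u_{i,t}\le-0.3$ for anchors. For the optimal action they give
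$$u_{\star,t}\le\theta(\gamma_t-0.15).$$
It remains to show that this contradicts (13).

*First suppose $t\le2K$.* If $\theta=K^{-1/2}$, then $\theta<0.3z_t$, so $u_{\star,t}<0.3\gamma_tz_t$. If $\theta=1$, then (a) and (e) give $D_t\ge1/(33p)$. The additional hypothesis yields $\gamma_t^2\le33c_2$, so $u_{\star,t}<0$.

*Now suppose $t>2K$.* There are at least $ht/2$ steps $s\in[(1-h)t,t)$, and all exceed $K$. At each of them, (9) and (a) give $|W_{i_s,s}|\ge0.297\sigma_s$. By (c), $|W_{i_s,t}|\ge0.277\sigma_s$, and hence $|y_{i_s,t}|\ge z_t/4$. Each such play contributes to $D_t$, so
$$D_t\ge\frac12\cdot\frac{ht}2\cdot\frac{z_t^2}{16}=\frac{h\Lambda}{64}.$$
By (10), $\gamma_t^2\le64c_2/(hM)=0.0128<0.15^2$. Again $u_{\star,t}<0$, which completes the induction. ■

### A.4. Proof of Proposition 6

Work on the event (4). Choose $t_0=\exp(CK\log(K/\delta))$ with $C$ large enough that $\log t\ge196K\phi_t$ for all $t\ge t_0$. Fix such a $t$.

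We have $\|\hat x_{i,t}\|_{V_t^{-1}}\le\sqrt{2/n_{i,t}}$, $\lambda\le K$ and $\ell_t\ge\log t$. So (4) and (5) give
$$|\hat x_{i,t}^\top\hat\beta_t-\mu_i^\top\beta|\le14\sqrt{K\phi_t/n_{i,t}}\le\sqrt{\ell_t/n_{i,t}}.$$
The left side is also at most $\|\hat\beta_t\|+1\le g_t$. Since $g_t\ge1$, it is at most $g_t\rho_{i,t}$.

Every score is therefore at least the corresponding mean reward, and the regret at step $t$ is at most
$$2g_t\rho_{i_t,t}+\alpha_t\sqrt{2/n_{i_t,t}}.$$
By (5), $\|\hat\beta_t\|\le1+\sqrt{\log t}$. Also $\lambda\le\log t$. Thus $g_t$, $\alpha_t$ and $\sqrt{\ell_t}$ are all $O(\sqrt{d\log(dT/\delta)})$ for $t\le T$.

To conclude, use $\sum_{K<t\le T}n_{i_t,t}^{-1/2}\le2\sqrt{KT}$, and bound the regret before $t_0$ by $2t_0$. ■

### A.5. Proof of Proposition 7

Let $t_1=\lceil T/2\rceil$.

**Small parameters.** In Case 3, suppose (3) holds at $t_1$. By monotonicity it holds at all earlier steps. Proposition 3 gives, with the required probability,
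$$\hat R_T\ge\frac{T/2-K}5\ge\frac T{20}\ge\frac{\sqrt{dKT}}{20}.$$

In Cases 1 and 2, suppose $\alpha_{t_1}^2\le c_2\Lambda$. Apply Proposition 4 with $M=1$. Since $T\ge K^2$ and $d\Lambda\le K$, it gives
$$\hat R_T\ge\frac T{20\sqrt K}\ge\frac{\sqrt{d\Lambda T}}{20}.$$

**Large parameters.** Otherwise, the relevant inequality fails at every $t\ge t_1$. We use an instance with exact samples and exact rewards. Let $\mu_1=e_1$, and distribute the other profiles as evenly as possible among $e_2,\dots,e_d$. Let $\beta=\Delta e_1$, where
$$\Delta=\tfrac17\sqrt{\Gamma d/T},\qquad \Gamma=\begin{cases}c_1K&\text{in Case 3,}\\ c_2\Lambda&\text{in Cases 1 and 2.}\end{cases}$$
Note that $\Gamma d\le T$. It suffices to show that there are more than $T/10$ suboptimal plays. Suppose there are not.

The matrix $V_t$ is diagonal; write its entries as $\lambda+v_j$. Consider a step $t>3T/4$ at which action 1 is selected and all actions have a sample. Then $N_{1,t}\ge T/2$, so $v_1\ge T/4$ and $v_j\le v_1/2$ for $j\ge2$. Comparing action 1 with an action $i$ of profile $e_j$ gives
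$$\frac{\Delta v_1}{\lambda+v_1}\ge\alpha_t\Big(\frac1{\sqrt{\lambda+v_j}}-\frac1{\sqrt{\lambda+v_1}}\Big)+g_t(\rho_{i,t}-\rho_{1,t}).$$
The difference of inverse square roots is at least $v_1/\big(4(\lambda+v_1)\sqrt{\lambda+v_j}\big)$. If $n_{i,t}\le n_{1,t}$, the last term is nonnegative, and therefore
$$\Delta\ge\frac{\alpha_t}{4\sqrt{\lambda+v_j}}+g_t(\rho_{i,t}-\rho_{1,t}). \tag{14}$$

Some direction $j\ge2$ has $v_j\le T/d$. If it contains an action with $n_{i,t}\le n_{1,t}$, then (14) and $\alpha_t\ge\sqrt\lambda$ give
$$\Delta\ge\tfrac16\min\big(1,\alpha_t\sqrt{d/T}\big). \tag{15}$$

*Case 3.* Such a step $t$ exists, and every $i\ne1$ has $n_{i,t}\le n_{1,t}/4$. If $\alpha_t^2>\Gamma$, then (15) contradicts the choice of $\Delta$.

Otherwise $\ell_t\alpha_t^2/\lambda>\Gamma$. Choose $i\ne1$ with $n_{i,t}\le T/K$. Since $\ell_t\le T/8\le n_{1,t}/4$, we have $\rho_{1,t}\le\rho_{i,t}/2$. So (14) gives
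$$\Delta\ge g_t\rho_{i,t}/2\ge\min\big(1,\sqrt{\Gamma K/T}\big).$$
This is again a contradiction, because $K\ge d$.

*Cases 1 and 2.* Call a step *exceptional* if, for some $j\ge2$, all actions of profile $e_j$ have strictly more samples than action 1. The sample counts are exchangeable and do not depend on the policy. Each direction, together with action 1, contains at least $K/d$ actions. A given step is therefore exceptional with probability at most $d^2/K\le K^{-9/10}$.

By Markov's inequality and a union bound, with probability at least $1-10K^{-9/10}-Ke^{-pK}\ge0.99$, at most $T/10$ steps are exceptional and every action has a sample by step $K$.

On this event, action 1 is selected at some non-exceptional step $t>3T/4$. Then (15) applies with $\alpha_t^2>\Gamma$, which contradicts the choice of $\Delta$. ■

### A.6. Proof of Proposition 8

Work on the event constructed in Appendix A.1. Put $t_0=K$ in Case 3, and $t_0=\max(K,16\phi_T/p)$ otherwise. The steps up to $\min(t_0,T)$ cost at most $2K+\sqrt{QT}$.

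Fix $t\in(t_0,T]$. Every action has a sample. Since $\kappa=8$ gives $\ell_t\ge4\phi_t$, (4) implies $\|\epsilon_{i,t}\|\le\rho_{i,t}$. Proposition 2 gives $\|\hat\beta_t-\beta\|_{V_t}\le\alpha$. Hence
$$|\hat x_{i,t}^\top\hat\beta_t-\mu_i^\top\beta|\le\alpha\|\hat x_{i,t}\|_{V_t^{-1}}+\rho_{i,t},\qquad 1\le g_t\le3\alpha/\sqrt\lambda .$$
All scores are thus optimistic, and the regret at step $t$ is at most $2\alpha\|\hat x_{i_t,t}\|_{V_t^{-1}}+2g_t\rho_{i_t,t}$.

Let $U_t=\lambda I+\sum_{s<t}\mu_{i_s}\mu_{i_s}^\top$. From $\mu\mu^\top\preceq2\hat x\hat x^\top+2\epsilon\epsilon^\top$ and $Q_t\le\lambda$, we get
$$U_t\preceq\lambda I+4(V_t-\lambda I)+2Q_tI\preceq4V_t .$$
So $\|\hat x_{i,t}\|_{V_t^{-1}}\le2\|\mu_i\|_{U_t^{-1}}+\rho_{i,t}/\sqrt\lambda$, and the regret at step $t$ is at most
$$4\alpha\|\mu_{i_t}\|_{U_t^{-1}}+8\alpha\rho_{i_t,t}/\sqrt\lambda .$$

By Lemma 2, the first terms sum to at most $4\alpha\sqrt{2dT\log(1+T)}$.

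The sum of $n_{i_t,t}^{-1/2}$ over $t\in(t_0,T]$ is at most $2\sqrt{KT}$ in Case 3. By (6), it is at most $4\sqrt{T/p}$ in the other cases. Both bounds equal $\frac12\sqrt{QT/\phi_T}$. The second terms therefore sum to at most $8\alpha\sqrt{T\ell_T/\phi_T}$. Finally, $\ell_T/\phi_T\le8(1+\log(dT^2))\le Cd\log T$. ■

### A.7. Summary of Notation

| Symbol | Meaning |
|---|---|
| $n_{i,t}$, $N_{i,t}$ | numbers of samples and of plays of action $i$ at step $t$ |
| $\hat x_{i,t}$, $\epsilon_{i,t}$ | empirical profile and its error |
| $u_{i,t}$, $g_t\rho_{i,t}$ | linear part of the score and profile bonus |
| $\lambda$, $\alpha_t$, $\ell_t$ | regularization, ellipsoid radius and scale of the profile radius |
| $\beta$, $\beta^0$ | true and false parameters in the traps |
| $Q_t$, $Q$ | squared profile errors summed over plays, and their bound |
| $\Lambda$, $\phi_t$ | $\log(K)/p$ and $\log(8K\log_2^2(2t)/\delta)$ |
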